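# Testing monotonicity of nearly uniform distributions over partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharyya, Fischer, Rubinfeld and Valiant showed that testing monotonicity of a distribution over a matching on $n$ elements takes $n^{1-o(1)}$ samples. Their hard distributions have elements far heavier than $1/n$. We ask how hard the problem is for *flat* distributions, in which no probability exceeds $2/n$.

We construct a poset of height two on which, for a small constant distance parameter $\epsilon$, flat distributions still require $n/\exp(O((\log n)^{2/3}(\log\log n)^{1/3}))$ samples. Posets of bounded degree, including the matching, are polynomially easier. For fixed small $\epsilon$ and fixed $\Delta\ge22$, the worst-case complexity for flat distributions is $n^{1-\Theta(\sqrt\epsilon/\log\Delta)}$ when each element is comparable to at most $\Delta$ others. For fixed $\epsilon$, flat distributions over any poset can be tested with $n/\exp(\Omega(\sqrt{\log n}))$ samples. Finally, with no flatness promise, our poset requires $\Omega(n/(\epsilon^2\log^2 n\log\log n))$ samples whenever $\epsilon\le(\log n)^{-3/2}$.

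## 1 Introduction

A distribution $\mathsf p$ on a poset $P=(V,\preceq)$ is *monotone* if $\mathsf p(x)\le\mathsf p(y)$ whenever $x\preceq y$. A monotonicity tester knows $P$ and receives independent samples from $\mathsf p$. It must decide whether $\mathsf p$ is monotone or at $L_1$ distance at least $\epsilon$ from every monotone distribution.

Bhattacharyya, Fischer, Rubinfeld and Valiant [BFRV10] proved two kinds of lower bound for posets with $n$ elements. One is $\Omega(\sqrt n)$, and it uses distributions whose probabilities are all of order $1/n$. The other is $n^{1-o(1)}$, and it relies on a few heavy elements that mask the collisions among the light ones. It is natural to ask how far the first bound can be pushed. Can the order relation alone force a nearly linear sample complexity, when there are no heavy elements to hide behind?

We show that it can, although neither the matching nor any other poset of bounded degree can do so. We also give testers that limit how much further such lower bounds can go.

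### 1.1 Previous Work

For constant $\epsilon$, the sample complexity over a total order is $\Theta(\sqrt n)$ [BKR04, ADK15]. General posets were first considered in [BFRV10]. That paper derives its nearly linear bound for the matching from Valiant's theory of symmetric properties [Val08], and extends it to connected bipartite posets of bounded degree. It remarks that the finer structure of these posets does not affect the bound. It also offers the rough intuition that additional comparable pairs make testing easier.

Aliakbarpour, Gouleakis, Peebles, Rubinfeld and Yodpinyanee [AGP+19] determined the complexity for the matching to be $\Theta(n/\log n)$ for small constant $\epsilon$. At fixed $\epsilon$, their construction attains the exponent $1-1/k$ with probabilities as large as about $k^2/n$, so it too depends on heavy elements. They also give a tester with $O(n^{2/3})$ samples, at constant $\epsilon$, for distributions that are uniform on a subset of known size of a bipartite poset.

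For small $\epsilon$, the closest results concern testing the signs of the coordinates of a Gaussian mean [JN02, BCG18]. The lower bound of Blanchard, Carpentier and Gutzeit [BCG18] corresponds to $n/(\epsilon^2\log^3 n)$ samples in our normalization. Cheng, Kane and Zheng [CKZ23] prove lower bounds for grids at small $\epsilon$, also by moment matching.

For functions accessed by queries, Fischer et al. [FLN+02] built hard posets from Ruzsa–Szemerédi graphs, by translating lattice points in many nearly orthogonal directions. Yoshida [Yos26] recently obtained nearly optimal non-adaptive bounds for real-valued functions from a related construction. Our main poset borrows its geometry from [FLN+02].

### 1.2 Our Results and Techniques

**A nearly linear bound without heavy elements.** For every large $n$ we construct a poset $P_n$ of height two with the following property (Theorem 4). For every $\eta\in(0,1]$, testing at distance $c_0\eta$ requires $n^{1-o(1)}/\eta^2$ samples, even if all probabilities lie in $(1\pm\eta)/n$. Here $c_0>0$ is an absolute constant.

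The proof matches joint moments on a large gadget, and it chooses the order relation *after* the moments have been matched. We associate a bounded function on lattice points with each of many nearly orthogonal directions. These functions are polynomials of low degree in the direction, so their moment vectors are linearly dependent. The signs in a dependence split the directions into two classes, and we insert comparabilities along the directions of one class only. The functions of that class become far from monotone, while those of the other class are monotone.

**Testing without a promise.** The same poset requires $\Omega(n/(\epsilon^2\log^2n\log\log n))$ samples in the standard model, for all $\epsilon\le(\log n)^{-3/2}$ (Theorem 9). This exceeds the rate $n/(\epsilon^2\log^3n)$ above by a factor of $\log n/\log\log n$. To our knowledge it is the strongest lower bound for any poset in this range of $\epsilon$.

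**Sample complexity in terms of the degree.** Fix a small $\epsilon$ and an integer $\Delta\ge22$. Over posets in which each element is comparable to at most $\Delta$ others, the worst-case complexity for flat distributions is $n^{1-\Theta(\sqrt\epsilon/\log\Delta)}$ (Corollary 14). For flat distributions, then, allowing more comparable pairs makes the worst case harder, and $P_n$ is polynomially harder than the matching.

**A limit for all posets.** For fixed $\epsilon$, flat distributions over any poset can be tested with $n/\exp(\Omega(\sqrt{\log n}))$ samples (Theorem 15). For fixed small $\epsilon$, their worst-case complexity is therefore $n/\exp((\log n)^{\Theta(1)})$. Our bounds place the inner exponent between $1/2$ and $2/3$, and we do not determine it.

### 1.3 Preliminaries

Logarithms are natural, $a_+=\max(a,0)$, and $T_j$ is the Chebyshev polynomial defined by $T_j(\cos\varphi)=\cos j\varphi$. The *degree* of a poset is the largest number of other elements comparable to a single element. A *matching* in a poset is a set of disjoint pairs $x\prec y$. Distances between distributions are in $L_1$.

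**Definition 1** *A distribution $\mathsf p$ on $n$ elements is* $\eta$-flat *if $|n\mathsf p(x)-1|\le\eta$ for all $x$, and* flat *if it is $1$-flat. We write $S(P,\epsilon)$ for the least number of samples with which an algorithm can accept every monotone distribution on $P$, and reject every distribution $\epsilon$-far from monotone, with probability at least $2/3$. We write $S_\eta(P,\epsilon)$ for the same quantity when the input is promised to be $\eta$-flat.*

Clearly $S_\eta(P,\epsilon)\le S(P,\epsilon)$. The *violation* of a function $f$ on a matching $M$ is $\sum_{(x,y)\in M}(f(x)-f(y))_+$. By the triangle inequality, the distance of $\mathsf p$ from monotonicity is at least its violation on any matching. Our upper bounds use the following converse.

**Fact 2 (from Theorem 6.2 in [AGP+19])** *If $\mathsf p$ is $\epsilon$-far from monotone, then its violation on some matching is at least $\epsilon/4$.*

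We use Poissonization in the usual way. If the counts $N_x\sim\mathrm{Poi}(s\,\mathsf p(x))$ are independent, then given their total they are the counts of that many independent samples from $\mathsf p$.

## 2 Lower Bounds

Each of our hard posets consists of disjoint copies of a gadget. Throughout this section, $\gamma=1/300$.

**Definition 3** *A* $k$-gadget of size $g$ *is a poset $G=G^-\sqcup G^+$ on $g$ elements, together with two finitely supported random vectors $\theta^{\rm yes},\theta^{\rm no}\in[-1,1]^G$. Every relation $x\prec y$ must have $x\in G^-$ and $y\in G^+$, and the following must hold.*

1. *Always, $\theta^{\rm yes}(x)\le\theta^{\rm yes}(y)-\gamma$ for all $x\prec y$.*
2. *With probability at least $1/2$, there is a matching of at least $g/20$ pairs $x\prec y$ with $\theta^{\rm no}(x)\ge\theta^{\rm no}(y)+\gamma$.*
3. *$\mathbb E\,Q(\theta^{\rm yes})=\mathbb E\,Q(\theta^{\rm no})$ for every polynomial $Q$ of total degree at most $k$.*

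The difficulty is that neither the range of the values nor the size of the violation may depend on $k$.

### 2.1 Testing monotonicity of flat distributions

Write $\Lambda=(\log n)^{2/3}(\log\log n)^{1/3}$.

**Theorem 4** *There are absolute constants $c_0,C>0$ such that, for every sufficiently large $n$, some poset $P_n$ of height two on $n$ elements satisfies*
$$S_\eta(P_n,c_0\eta)\ \ge\ \frac{n}{\eta^2}\,e^{-C\Lambda}\qquad\text{for all }\eta\in(0,1].$$

**Proof** We first construct small gadgets, and then convert gadgets into lower bounds.

**Lemma 5** *For every $k\ge1$ there is a $k$-gadget of size $\exp(O(k^2\log 2k))$.*

**Proof** Let $m=400k$ and $d=m^2/4$, so that $km=d/100$.

*The elements.* For $a\in\mathbb Z$ let $w(a)=(m-|a|)_+^2$, and let
$$Z=\sum_a w(a)=\frac{2m^3+m}{3}.$$
Each of $G^-$ and $G^+$ has $W(z)=\prod_{i=1}^d w(z_i)$ elements at each *position* $z\in\mathbb Z^d$. Thus $g=2Z^d=\exp(O(k^2\log2k))$.

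*The values.* Let $\psi(t)=16\sin(t/16)$, and let $\tilde\psi$ be its Taylor polynomial of order $m$ at $0$. For $|t|\le m$,
$$|\psi(t)-\tilde\psi(t)|\le\frac{16\,(m/16)^{m+1}}{(m+1)!}\le16\,(e/16)^{m+1}\le\frac1{16}.$$
For $u\in\{\pm1\}^d$ and an element $x$ at position $z$, define
$$17\,\theta_u(x)=\tilde\psi\!\left(\frac{\langle u,z\rangle}{d}\right)+\begin{cases}0&x\in G^-,\\ 11/16&x\in G^+.\end{cases}$$
Every occupied position has $|\langle u,z\rangle|/d\le m$, so $\theta_u\in[-1,1]^G$.

*Matching the moments.* By Hoeffding's inequality, for each $u\in\{\pm1\}^d$, at most a $2e^{-d/8}$ fraction of the $v\in\{\pm1\}^d$ have $|\langle u,v\rangle|>d/2$. A greedy choice therefore gives a set $U\subseteq\{\pm1\}^d$ of size at least $e^{d/8}/2$, with $|\langle u,v\rangle|\le d/2$ for distinct $u,v\in U$.

The polynomials of degree at most $d/100$ on $\{\pm1\}^d$ form a space of dimension at most
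$$(100e)^{d/100}<e^{d/16}<|U|.$$
Hence some nonzero $\sigma:U\to\mathbb R$ is orthogonal to all of them. In particular $\sum_u\sigma(u)=0$. After scaling, the positive and negative parts of $\sigma$ are probability distributions, with disjoint supports that we call $U_{\rm no}$ and $U_{\rm yes}$.

Let $\theta^{\rm no}$ and $\theta^{\rm yes}$ be $\theta_u$, with $u$ drawn from the first and the second distribution respectively. If $Q$ has degree at most $k$, then $Q(\theta_u)$ has degree at most $km=d/100$ in $u$. This proves condition 3.

*The order.* For $x\in G^-$ at position $z$ and $y\in G^+$ at position $z'$, put $x\prec y$ exactly when $z-z'\in U_{\rm no}$. For such a pair and any $v\in U_{\rm yes}$, we have $|\langle v,z-z'\rangle|/d\le1/2$. Since $\psi$ is $1$-Lipschitz,
$$17\,(\theta_v(x)-\theta_v(y))\le\frac12+\frac2{16}-\frac{11}{16}=-\frac1{16}.$$
As $16\cdot17<300$, condition 1 holds.

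*The violated matching.* Fix $u\in U_{\rm no}$, and call $z$ *central* if $|\langle u,z\rangle|\le7d$. On $[-8,8]$ we have $\psi'\ge\cos(1/2)\ge7/8$. So if $x\in G^-$ is at a central position $z$ and $y\in G^+$ is at $z-u$, then $x\prec y$ and
$$17\,(\theta_u(x)-\theta_u(y))\ge\frac78-\frac2{16}-\frac{11}{16}=\frac1{16}.$$
These pairs contain a matching of size $\sum_{z\text{ central}}\min(W(z),W(z-u))$.

To estimate this sum, consider the product distribution $\mu=W/Z^d$. We have $\sum_a(\sqrt{w(a)}-\sqrt{w(a-1)})^2=2m$, and hence $\sum_a\sqrt{w(a)w(a\pm1)}=Z-m$. Therefore
$$\sum_z\sqrt{\mu(z)\mu(z-u)}=\left(1-\frac mZ\right)^d\ge1-\frac{3d}{2m^2}=\frac58.$$
Since $\sum_z\max(\mu(z),\mu(z-u))\le2$, the Cauchy–Schwarz inequality gives $\sum_z\min(\mu(z),\mu(z-u))\ge25/128$.

Under $\mu$, the variable $\langle u,z\rangle/d$ has mean $0$ and variance at most $m^2/d=4$. Non-central positions thus have mass at most $4/49$. The matching has at least $(25/128-4/49)Z^d\ge g/20$ pairs, which proves condition 2. ■

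The next lemma has a parameter $b$ that trades distance for hardness. Theorem 4 needs only $b=1$, and larger values are used in Sections 2.2 and 2.3.

**Lemma 6** *There are absolute constants $c_0,c_1,C_1>0$ for which the following holds. Let $G$ be a $k$-gadget of size $g$, and let $n\ge C_1g$. Let $P$ consist of $\lfloor n/g\rfloor$ disjoint copies of $G$, padded to $n$ elements with isolated ones. Then for every integer $b\ge1$ and every $\eta\in(0,1]$,*
$$S_\eta\!\left(P,\frac{c_0\eta}{b^2}\right)\ \ge\ c_1\,\frac{nb}{\eta^2}\,\bigl(g\,n^{1/k}\bigr)^{-2/b}.$$

**Proof** We encode each value of the gadget as the endpoint of the support of a random variable, whose low moments say little about that value. The scale $b^{-2}$ at an endpoint is familiar from [JN02, BCG18], and Chebyshev nodes are used for moment matching in [CKZ23]. Here we need a continuous family whose moments depend polynomially on the parameter.

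**Claim 7** *There are distributions $\rho_r$ on $[-1,1]$, for $r\in[-1,1]$, each made of $2b$ atoms whose positions and weights are continuous in $r$, such that:*

*(i) The $j$th moment of $\rho_r$ is a polynomial in $r$ of degree at most $j/b$.*

*(ii) The smallest atom has weight at least $2/5$ and position $H(r)/b^2$, where $H'(0)\ge1/6$ and $|H(r)-H'(0)r|\le r^2/2$ for $|r|\le1/2$.*

**Proof** Let $\alpha=\arccos(-r)$, and let $\omega_i=(\alpha+2\pi i)/(2b)$ for $0\le i<2b$. The Fejér kernel
$$F(\omega)=\frac{\sin^2(b\omega/2)}{b\sin^2(\omega/2)}$$
is a nonnegative cosine polynomial of degree $b-1$ with constant term $1$. Let $\rho_r$ put weight $F(\omega_i)/(2b)$ at the point $t(\omega_i)$, where $t(\omega)=\sin^2(\omega/2)-\sin^2(\pi/(8b))$.

The average of $\cos(l\omega_i)$ over $i$ is $T_{l/(2b)}(-r)$ if $2b$ divides $l$, and is $0$ otherwise. In particular the weights sum to $1$. Since $F\cdot t^j$ is a cosine polynomial of degree at most $b-1+j$, the $j$th moment has degree at most $\lfloor(b-1+j)/(2b)\rfloor\le j/b$ in $r$. This proves (i).

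All the $\omega_i$ lie in $[\omega_0,2\pi-\omega_0]$, so the smallest atom is $t(\omega_0)$. Its weight is
$$\frac{\sin^2(\alpha/4)}{2b^2\sin^2(\alpha/(4b))}\ge\frac12\left(\frac{\sin(\alpha/4)}{\alpha/4}\right)^2\ge\frac4{\pi^2}>\frac25.$$
With $H(r)=b^2t(\omega_0)$, we have $H(0)=0$ and $H'(0)=\frac b4\sin\frac\pi{4b}\ge\frac16$. For $|r|\le1/2$ we have $(\alpha')^2\le4/3$ and $|\alpha''|\le1$, so
$$|H''|=\left|\frac18\cos\left(\frac\alpha{2b}\right)(\alpha')^2+\frac b4\sin\left(\frac\alpha{2b}\right)\alpha''\right|\le\frac16+\frac\pi8<1.$$
Taylor's theorem gives (ii). ■

*The two ensembles.* Let $\kappa=\gamma/12$. In each copy of $G$, independently draw $\theta$ from the law of $\theta^{\rm yes}$ (the yes ensemble) or of $\theta^{\rm no}$ (the no ensemble). Given $\theta$, draw independently
$$\xi(y)\sim\rho_{\kappa\theta(y)}\quad(y\in G^+),\qquad-\xi(x)\sim\rho_{-\kappa\theta(x)}\quad(x\in G^-).$$
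Set $\xi=0$ on the padding elements, and let $\mathsf p(x)$ be proportional to $1+\eta\xi(x)/3$. Then $n\mathsf p(x)$ lies between $\frac{1-\eta/3}{1+\eta/3}$ and its reciprocal, so $\mathsf p$ is $\eta$-flat.

For $x\prec y$, Claim 7 gives
$$b^2(\xi(y)-\xi(x))\ge H(\kappa\theta(y))+H(-\kappa\theta(x)),\tag{1}$$
and given $\theta$, equality holds with probability at least $4/25$. The right side of (1) is within $\kappa^2$ of $H'(0)\kappa(\theta(y)-\theta(x))$, and $H'(0)\kappa\gamma\ge2\kappa^2$. Hence $\mathsf p$ is always monotone in the yes ensemble.

In the no ensemble, a pair from condition 2 that attains equality in (1) has $\xi(x)-\xi(y)\ge\kappa^2/b^2$. Each copy contributes at most $g$ such disjoint pairs, and at least $g/250$ in expectation. If $C_1$ is large enough, Hoeffding's inequality gives at least $n/1000$ pairs in total with probability at least $0.99$. Each of them has $\mathsf p(x)-\mathsf p(y)\ge\eta\kappa^2/(4b^2n)$. In that event $\mathsf p$ is $c_0\eta/b^2$-far from monotone, where $c_0=\kappa^2/4000$.

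*Poissonization.* Suppose a tester uses $s$ samples. Inputs of both kinds exist, so $s\ge1$. Put $\lambda=60s/n$, and given $\xi$, draw independent counts
$$N_x\sim\mathrm{Poi}\bigl(\lambda(1+\eta\xi(x)/3)\bigr).$$
Their total has mean at least $40s$, so by Chebyshev's inequality it is less than $s$ with probability at most $0.03$. Otherwise the counts supply $s$ independent samples from $\mathsf p$. The laws of the count vector in the two ensembles must therefore have total variation distance at least $1/3-0.04>1/4$. We show that this fails when $s$ is below the claimed bound.

*Indistinguishability.* Let $\tau=\lambda\eta^2/9$. For a finite signed measure $\nu$ on $[-1,1]$, let
$$\Pi[\nu]=\int\mathrm{Poi}\bigl(\lambda(1+\eta t/3)\bigr)\,d\nu(t).$$

**Claim 8** $\displaystyle\ \|\Pi[\nu]\|_1^2\le\sum_{j\ge0}\frac{\tau^j}{j!}\left(\int t^j\,d\nu(t)\right)^2.$

**Proof** Let $q_a$ be the mass function of $\mathrm{Poi}(a)$. Direct summation gives $\sum_i q_a(i)q_{a'}(i)/q_\lambda(i)=e^{(a-\lambda)(a'-\lambda)/\lambda}$. By Cauchy–Schwarz,
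$$\|\Pi[\nu]\|_1^2\le\sum_i\frac{\Pi[\nu](i)^2}{q_\lambda(i)}=\iint e^{\tau tt'}\,d\nu(t)\,d\nu(t').$$
Expanding the exponential proves the claim. ■

If $s$ is below the claimed bound and $c_1$ is small enough, then $22\tau/b\le(50\,g\,n^{1/k})^{-2/b}$. Writing $\beta=(22\tau/b)^{b/2}$, we obtain
$$e\tau/b\le1/2\qquad\text{and}\qquad g\beta\le n^{-1/k}/50.$$

Define the Chebyshev coefficients of the family $\rho_r$ by
$$\nu_0=\frac1\pi\int_0^\pi\rho_{\cos\varphi}\,d\varphi,\qquad\nu_a=\frac2\pi\int_0^\pi\cos(a\varphi)\,\rho_{\cos\varphi}\,d\varphi\quad(a\ge1).$$
The measure $\nu_0$ is a probability distribution, so $\|\Pi[\nu_0]\|_1=1$. For $a\ge1$, the moments of $\nu_a$ are at most $2$ in absolute value, and by Claim 7(i) those of order less than $ab$ vanish. Claim 8 gives
$$\|\Pi[\nu_a]\|_1^2\le4\sum_{j\ge ab}(e\tau/j)^j\le8\,(e\tau/b)^{ab}\le\beta^{2a}.$$
A continuous function with absolutely summable Chebyshev coefficients equals its Chebyshev series. Hence
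$$\Pi[\rho_r]=\sum_{a\ge0}T_a(r)\,\Pi[\nu_a].$$
The same expansion and bounds hold after the reflection $t\mapsto-t$.

It follows that the law of the counts on one copy of $G$ is
$$\sum_{\mathbf a\in\mathbb Z_{\ge0}^G}\mathbb E\Bigl[\prod_{x\in G}T_{a_x}(\pm\kappa\theta(x))\Bigr]\,\Pi_{\mathbf a}.$$
Here the sign is that of the side containing $x$. The signed product measure $\Pi_{\mathbf a}$ is the same in both ensembles, and its $L_1$ norm is at most $\beta^{|\mathbf a|}$, where $|\mathbf a|=\sum_xa_x$.

By condition 3, the terms with $|\mathbf a|\le k$ agree in the two ensembles. Every expectation lies in $[-1,1]$, and at most $g^l$ indices have $|\mathbf a|=l$. Summing over the at most $n$ independent copies, the total variation distance is at most
$$n\sum_{l>k}(g\beta)^l\le2n(g\beta)^{k+1}\le\frac1{25}.$$
This contradicts the lower bound of $1/4$, and proves the lemma. ■

To finish the proof of Theorem 4, take the gadget of Lemma 5 with $k=\lceil(\log n/\log\log n)^{1/3}\rceil$. Then
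$$\log\bigl(g\,n^{1/k}\bigr)=O(k^2\log2k)+\frac{\log n}k=O(\Lambda).\tag{2}$$
In particular $n\ge C_1g$ for large $n$. Let $P_n$ be the poset of Lemma 6, and apply that lemma with $b=1$. ■

### 2.2 An application to testing without a promise

**Theorem 9** *For all sufficiently large $n$ and all $0<\epsilon\le(\log n)^{-3/2}$,*
$$S(P_n,\epsilon)=\Omega\!\left(\frac n{\epsilon^2\log^2n\,\log\log n}\right),$$
*with an absolute implied constant.*

**Proof** Apply Lemma 6 with $b=\lceil\Lambda\rceil$ and $\eta=\epsilon b^2/c_0$. Since $b^2=(\log n)^{4/3+o(1)}$, we have $\eta\le1$ for large $n$. By (2), $(g\,n^{1/k})^{-2/b}=\Omega(1)$. The lemma gives the bound $\Omega(nb/\eta^2)=\Omega(n/(\epsilon^2b^3))$, and $b^3=O(\log^2n\log\log n)$. ■

### 2.3 Testing monotonicity with respect to a poset of bounded degree

The gadget of Lemma 5 was designed to have few elements. We now give a much larger one whose degree is only exponential in $k$.

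**Theorem 10** *There is an absolute constant $C$ for which the following holds. Fix $0<\epsilon\le c_0$ and an integer $\Delta\ge22$. For every sufficiently large $n$, some poset $P$ on $n$ elements, of height two and degree at most $\Delta$, has $S_1(P,\epsilon)\ge n^{1-C\sqrt\epsilon/\log\Delta}$.*

**Proof** We use the following gadget.

**Lemma 11** *For every $k\ge1$ there is a $k$-gadget of degree $22^k$.*

**Proof** Let $t_j=\frac12+\frac j{2k}$ for $0\le j\le k$. Lagrange interpolation gives numbers $a_j$ with $f(-1)=\sum_ja_jf(t_j)$ for every polynomial $f$ of degree at most $k$. They satisfy
$$\sum_j|a_j|\le\sum_j\frac{2^k(2k)^k}{j!\,(k-j)!}=\frac{(8k)^k}{k!}\le22^k.$$
The measures $\sum_j(a_j)_+\delta_{t_j}$ and $\delta_{-1}+\sum_j(-a_j)_+\delta_{t_j}$ have the same moments of orders $0,\dots,k$. Normalize them to probability distributions. From each, obtain a random angle by drawing $t$ and taking $\pm\arccos t$ with a fair sign.

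The first angle, which we call the yes angle, lies in $[-\pi/3,\pi/3]$. The second, the no angle, equals $\pm\pi$ with probability at least $22^{-k}$. The $j$th Fourier coefficient of either angle is $\mathbb E\,T_{|j|}(t)$, so their Fourier coefficients agree for $|j|\le k$.

Let $d=22^k$, and let $G^-$ and $G^+$ be copies of $\{0,1\}^d\times\{0,\pi/2\}$. Put $(z,\phi)\in G^-$ below $(z',\phi)\in G^+$ when $z$ and $z'$ differ in exactly one coordinate. The degree is $d$. Let $\omega\in\mathbb R^d$ consist of independent yes angles, or of independent no angles. Define
$$f(z,\phi)=\cos(\langle\omega,z\rangle+\phi),$$
and let $\theta=f/3$ on $G^-$ and $\theta=(f+6/5)/3$ on $G^+$.

With yes angles, $f$ changes by at most $2\sin(\pi/6)=1$ across a comparable pair. This gives condition 1.

With no angles, some $\omega_l$ equals $\pm\pi$ with probability at least $1-1/e$. Flipping coordinate $l$ then negates $f$. For each edge $\{z,z'\}$ of the cube in direction $l$, the four elements of $G^-$ over $z$ and $z'$ have $f$-values $\pm\cos a$ and $\pm\sin a$ for some $a$. One of these is at least $1/\sqrt2$. That element exceeds its upper neighbor in direction $l$ by at least $(\sqrt2-6/5)/3>\gamma$ in $\theta$. This yields $2^{d-1}=g/8$ disjoint pairs, which gives condition 2.

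Finally, a monomial of degree at most $k$ in $\theta$ is a fixed linear combination of the functions $e^{i\langle\omega,h\rangle}$ with $h\in\{-k,\dots,k\}^d$. By independence, these have the same expectations in both cases. This gives condition 3. ■

Apply Lemma 6 to this gadget with $k=\lfloor\log_{22}\Delta\rfloor$, $\eta=1$ and $b=\lfloor\sqrt{c_0/\epsilon}\rfloor$. Since $\epsilon\le c_0/b^2$, we get
$$S_1(P,\epsilon)\ge c_1g^{-2}\,n^{1-2/(kb)}.$$
Here $g$ does not depend on $n$, and $kb=\Omega(\log\Delta/\sqrt\epsilon)$. ■

## 3 Monotonicity testers via polynomial statistics

In this section $\mathsf p$ is flat, and $t(x)=n\mathsf p(x)/2\in[0,1]$. A *round at rate $\lambda$* takes $\mathrm{Poi}(\lambda n/2)$ samples and so produces independent counts $N_x\sim\mathrm{Poi}(\lambda t(x))$. Our testers use at most two rounds. By Markov's inequality, stopping them after $O(\lambda n)$ samples adds at most $1/20$ to the error probability.

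For a polynomial $R(t)=\sum_jr_jt^j$, define $\widehat R(j)=r_j\,j!\,\lambda^{-j}$. Then
$$\mathbb E\,\widehat R(N_x)=e^{-\lambda t(x)}R(t(x)).\tag{3}$$
The same construction applies to polynomials in two variables. Our first tester uses it with a Chebyshev polynomial, in the spirit of [WY19].

**Theorem 12** *There is an absolute constant $c>0$ for which the following holds. Fix $\epsilon\in(0,1)$ and an integer $\Delta\ge1$. For all sufficiently large $n$, every poset $P$ on $n$ elements with degree at most $\Delta$ has $S_1(P,\epsilon)\le n^{1-c\sqrt\epsilon/\log(2\Delta)}$.*

**Proof** We prove a statement about arbitrary sets of comparable pairs, which will be needed again.

**Lemma 13** *Let $E$ be a set of pairs $x\prec y$, with each element in at most $\Delta$ of them. Let $\delta\in(0,1)$ and $D=\lceil\delta^{-1/2}\log(50\Delta)\rceil$, and suppose that*
$$12D\,(20/n)^{1/(2D)}\le\lambda\le1.$$
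*Then one round at rate $\lambda$ distinguishes the following cases with error probability at most $1/20$:*

*(a) $t(x)\le t(y)$ for all $(x,y)\in E$;*

*(b) $t$ has violation at least $2\delta n$ on some matching contained in $E$.*

**Proof** Let $Q(v)=T_D(1+2v)-1$. On $[-1,0]$ it takes values in $[-2,0]$. On $[0,\infty)$ it is nonnegative and convex, with $Q(0)=0$. Moreover,
$$T_D(1+2\delta)\ge\tfrac12(1+2\sqrt\delta)^D\ge\tfrac12e^{D\sqrt\delta}\ge25\Delta.$$
Hence $Q(v)\ge24\Delta v/\delta$ for $v\ge\delta$.

Let $R(t,t')=Q(t-t')$ and $X=\sum_{(x,y)\in E}\widehat R(N_x,N_y)$. By (3),
$$\mathbb EX=\sum_{(x,y)\in E}e^{-\lambda(t(x)+t(y))}\,Q(t(x)-t(y)).$$
In case (a), $\mathbb EX\le0$. In case (b), the pairs of the matching with $t(x)-t(y)\ge\delta$ have total violation at least $\delta n$. Since $|E|\le\Delta n/2$,
$$\mathbb EX\ge24e^{-2}\Delta n-2|E|\ge2\Delta n.$$

By the recurrence $T_{j+1}(v)=2vT_j(v)-T_{j-1}(v)$, the absolute values of the coefficients of $R$ sum to at most $11^D+1\le12^D$. Therefore $|\widehat R|\le(12D/\lambda)^D\le\sqrt{n/20}$. Each term of $X$ is independent of all but at most $2\Delta$ terms, so $\operatorname{Var}X\le\Delta^2n^2/20$. By Chebyshev's inequality, it suffices to compare $X$ with $\Delta n$. ■

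By Fact 2, if $\mathsf p$ is $\epsilon$-far from monotone then $t$ has violation at least $\epsilon n/8$ on some matching. Apply Lemma 13 to all comparable pairs, with $\delta=\epsilon/16$ and the smallest permitted $\lambda$. This takes $O(Dn^{1-1/(2D)})$ samples, where $D=O(\log(2\Delta)/\sqrt\epsilon)$. ■

Theorems 10 and 12 together give the following.

**Corollary 14** *Fix $0<\epsilon\le c_0$ and an integer $\Delta\ge22$. For all sufficiently large $n$, the maximum of $S_1(P,\epsilon)$ over posets on $n$ elements with degree at most $\Delta$ is $n^{1-\Theta(\sqrt\epsilon/\log\Delta)}$, with absolute implied constants.*

For a general poset, we spend one round on finding a set of pairs of small degree that carries much of the violation. The argument is a version of the container method of Kleitman and Winston [KW82], which Blais and Seth [BS23] applied to graph property testing.

**Theorem 15** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all sufficiently large $n$, every poset $P$ on $n$ elements has $S_1(P,\epsilon)\le n\,e^{-c_\epsilon\sqrt{\log n}}$.*

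**Proof** Let $K=\lceil96/\epsilon\rceil$. For $a,a'\in\{0,\dots,K\}$, define on $[0,1]$ the function
$$\Phi_{a,a'}(t)=\left(\frac aK-t\right)_++\left(t-\frac{a'+1}K\right)_+.$$
By the Weierstrass theorem, we may fix polynomials $R_{a,a'}$ within $1/(2K)$ of these functions. Let $D_0$ bound their degrees; it depends only on $\epsilon$. Set
$$\lambda=e^{-c\sqrt{\log n}},\qquad\Delta=\lceil\lambda^{-2D_0-1}\rceil,$$
where $c>0$ will be chosen in terms of $\epsilon$.

A *fingerprint* $I$ is a set of at most $Kn/\Delta$ elements, each with a label in $\{0,\dots,K\}$. For large $n$ there are at most $(2e\Delta)^{Kn/\Delta}$ fingerprints. A fingerprint determines two functions:

- $\ell(y)$ is the largest label of an element of $I$ strictly below $y$, or $0$ if there is none.
- $h(x)$ is the largest $a\in\{0,\dots,K\}$ such that at most $\Delta$ elements $y\succ x$ have $\ell(y)<a$.

The *error* of $I$ is $\sum_x\Phi_{\ell(x),h(x)}(t(x))$. The tester is as follows.

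1. Take a round at rate $\lambda$, and estimate the error of each fingerprint by $\sum_x\widehat R_{\ell(x),h(x)}(N_x)$.
2. Reject if every estimate exceeds $2n/K$. Otherwise select a fingerprint whose estimate is at most $2n/K$.
3. Let $E_0$ consist of the pairs $x\prec y$ with $\ell(y)<h(x)$. Obtain $E$ by deleting all pairs whose upper element is the upper element of more than $K\Delta$ pairs of $E_0$.
4. With a fresh round, run the test of Lemma 13 on $E$, with $\delta=\epsilon/32$ and degree bound $(K+1)\Delta$. Accept if it reports case (a), and reject otherwise.

**Lemma 16** *If $\mathsf p$ is monotone, then some fingerprint has error $0$.*

**Proof** Let $f=\lfloor Kt\rfloor$, and start with $I$ empty. While some $x$ has more than $\Delta$ elements $y\succ x$ with $\ell(y)<f(x)$, add $x$ to $I$ with label $f(x)$. Each step increases $\sum_y\ell(y)$ by more than $\Delta$, so there are at most $Kn/\Delta$ steps. Monotonicity gives $\ell\le f$, and the stopping condition gives $f\le h$. Thus $\ell/K\le t\le(h+1)/K$. ■

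**Lemma 17** *With probability $1-o(1)$, every estimate in step 1 is within $2n/K$ of the true error.*

**Proof** By (3), each summand has bias at most $1/(2K)+3\lambda$, which is at most $1/K$ for large $n$. The summands are independent and bounded by $O_\epsilon(\lambda^{-D_0})$. By Hoeffding's inequality, a given estimate deviates from its mean by more than $n/K$ with probability at most $2\exp(-\Omega_\epsilon(n\lambda^{2D_0}))$. The logarithm of the number of fingerprints is $O_\epsilon(n\lambda^{2D_0+1}\log(1/\lambda))=o(n\lambda^{2D_0})$. Since $n\lambda^{2D_0}\to\infty$, a union bound finishes the proof. ■

We check that Lemma 13 applies in step 4. By the definition of $h$, each element is the lower element of at most $\Delta$ pairs of $E_0$. So $E$ has degree at most $(K+1)\Delta$. For large $n$, the resulting value of $D$ is at most $C_\epsilon\log(1/\lambda)$, with $C_\epsilon$ independent of $c$. Choosing $c=(6C_\epsilon)^{-1/2}$ gives, for large $n$,
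$$12D\,(20/n)^{1/(2D)}\le12D\lambda^2\le\lambda.$$

Now assume the event of Lemma 17. If $\mathsf p$ is monotone, it passes step 2 by Lemma 16, and case (a) holds in step 4.

Suppose instead that $\mathsf p$ is $\epsilon$-far from monotone and passes step 2. The selected fingerprint has error at most $4n/K$. Let $M$ be a matching on which $t$ has violation at least $\epsilon n/8$. A pair $(x,y)\in M\setminus E_0$ has $\ell(y)\ge h(x)$, so
$$t(x)-t(y)\le\Phi_{\ell(x),h(x)}(t(x))+\Phi_{\ell(y),h(y)}(t(y))+\frac1K.$$
These pairs have total violation at most $5n/K$. Since $|E_0|\le\Delta n$, the deletions in step 3 involve at most $n/K$ upper elements, and so they remove violation at most $n/K$ from $M$. The violation on $M\cap E$ is therefore at least $\epsilon n/8-6n/K\ge2\delta n$, and case (b) holds.

The tester uses $O(\lambda n)$ samples and errs with probability at most $1/10+o(1)$. The theorem follows with $c_\epsilon=c/2$. ■

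### 3.1 About the optimality of the bounds

For fixed $\epsilon\le c_0$ and large $n$, Theorems 4 and 15 give
$$n\,e^{-O((\log n)^{2/3}(\log\log n)^{1/3})}\ \le\ \max_{|P|=n}S_1(P,\epsilon)\ \le\ n\,e^{-\Omega_\epsilon(\sqrt{\log n})}.$$
Thus heavy elements are not needed for a lower bound of $n^{1-o(1)}$, but at fixed $\epsilon$ they are needed for any lower bound of the form $n/\mathrm{polylog}\,n$.

Comparing Lemma 6 with Theorem 12 shows that a $k$-gadget must have degree $e^{\Omega(k)}$ as $k$ grows. Lemma 11 is therefore optimal up to the base of the exponential. We do not know whether the *size* of a $k$-gadget can also be $e^{O(k)}$. If it can, Lemma 6 would match Theorem 15 up to the constant in the exponent.

Without a promise, a factor of $\log^2n\log\log n$ remains between Theorem 9 and the $O(n/\epsilon^2)$ samples that suffice to learn the distribution. For constant $\epsilon$ and no promise, our results do not improve the $\Omega(n/\log n)$ bound of [AGP+19]. Finally, the tester of Theorem 15 enumerates all fingerprints, and we make no claim about its running time.
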